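# The GNBRL Model for Hyperspectral Anomaly Detection: A Short Proof of the Error Bound and a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu and Bai stated two principal theorems for their generalized nonconvex background representation learning (GNBRL) model. The first is an error bound. The second says that the accumulation points of their extrapolated linearized alternating direction method of multipliers (ELADMM) are Karush–Kuhn–Tucker (KKT) points. We prove the error bound in a few lines, with a better constant and without its restricted eigenvalue hypothesis. The convergence theorem is false as stated, and we give a counterexample for every choice of the algorithm's parameters. We then show by a short argument that accumulation points satisfy all KKT conditions except possibly one, and we compute the defect in that one. Finally, we recover the full conclusion under the original hypothesis for a variant that updates its multipliers only when a test is passed.

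**Key words.** hyperspectral anomaly detection, nonconvex regularization, error bound, ADMM, KKT point, counterexample

**MSC codes.** 15A69, 65K05, 90C26

## 1. Introduction

Representation based anomaly detectors split a hyperspectral image into a background, expressed in a dictionary, and a sparse remainder. The GNBRL model of Yu and Bai [10] treats the dictionary as an unknown and uses a concave function $\psi$ to penalize both rank and sparsity. Its theory consists of an error bound [10, Theorem 3.10], similar in form to that of Zhang et al. [13], and a convergence theorem [10, Theorem 4.7]. Later detectors [5, 11, 12] use different models. We know of no other proof of either theorem and of no published correction.

The ELADMM algorithm increases its penalty parameters geometrically, which is known to be delicate. For convex robust principal component analysis, Lin, Chen, and Ma [4, Theorem 3] showed that ADMM may miss the solution when the reciprocals of the penalties are summable. Chan, Wang, and Elgendy [1] used growing penalties to force the iterates of plug-and-play ADMM to settle, without claiming optimality. The same mechanism underlies both our proof and our counterexample.

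We borrow three further ideas. The descent estimates for extrapolated steps go back to Xu and Yin [8, 9] and also appear in [10]. Bounding a scaled multiplier by comparison with a feasible point is a device used by Grapiglia and Yuan [2, Lemma 2.5]. Delaying the multiplier update until the block iterations have settled is the principle of inexact augmented Lagrangian methods such as that of Shi and Hong [7]. All estimates that we need are proved below.

The contributions are as follows.

1. We prove the error bound at full strength from one comparison of objective values and the subadditivity of $\psi$ (Theorem 3.2). The proof in [10] also needs Rotfel'd's singular value inequality, Jensen's inequality, and a restricted eigenvalue condition.
2. We do not prove the convergence theorem as stated, because it is false (Theorem 4.5). We prove a corrected statement for the unchanged algorithm (Theorem 4.3). The argument needs no bounded multipliers, no subdifferential formula for singular values, and no case analysis on $\psi$.
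3. We give a variant of the algorithm for which the full KKT conclusion holds (Theorem 4.8).

Section 2 fixes notation, section 3 treats the error bound, section 4 treats convergence, and section 5 concludes.

## 2. Preliminaries on tensors

For $\mathcal X\in\mathbb R^{n_1\times n_2\times n_3}$, let $\operatorname{bcirc}(\mathcal X)$ be the block circulant matrix of its frontal slices, and let $\|\mathcal X\|$ be the spectral norm of this matrix. The t-product [3] is determined by $\operatorname{bcirc}(\mathcal A*\mathcal L)=\operatorname{bcirc}(\mathcal A)\operatorname{bcirc}(\mathcal L)$. Since $\|\operatorname{bcirc}(\mathcal X)\|_F=\sqrt{n_3}\|\mathcal X\|_F$,

$$\|\mathcal A*\mathcal L\|_F\le\min\{\|\mathcal A\|\,\|\mathcal L\|_F,\ \|\mathcal A\|_F\|\mathcal L\|\}.\tag{2.1}$$

We write $\bar X^{(k)}$ for the $k$th frontal slice of the discrete Fourier transform of $\mathcal X$ along its third mode. Let $\nabla_u$ be the forward difference along mode $u$, and let $D=(\nabla_1,\nabla_2,\nabla_3)$, with adjoint $D^H$. In [10] the last difference is defined to be zero, while the Fourier solver corresponds to periodic differences. Our results hold under either convention. For a positive definite operator $M$, put $\|x\|_M^2=\langle x,Mx\rangle$.

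The symbol $\partial$ denotes the limiting subdifferential. We use two basic facts about a continuous function $\varphi:\mathbb R^n\to\mathbb R$ [6, 8.7, 8.8(c), 10.1]:

- If $x$ minimizes $\varphi+q$ and $q$ is continuously differentiable, then $-\nabla q(x)\in\partial\varphi(x)$.
- The graph of $\partial\varphi$ is closed.

## 3. The GNBRL model

### 3.1. The model

Throughout, $\psi:\mathbb R_+\to\mathbb R_+$ is continuous, nondecreasing, and concave, with $\psi(0)=0$. This is the standing assumption of [10]. Define

$$\|\mathcal X\|_\psi=\frac1{n_3}\sum_{k,i}\psi\big(\sigma_i(\bar X^{(k)})\big),\qquad \|\mathcal X\|_{\ell^\psi_{F,1}}=\sum_{i,j}\psi\big(\|\mathcal X(i,j,:)\|_F\big).$$

Both functions are continuous and nonnegative, and both vanish at zero. Given data $\mathcal X$ and positive weights $\alpha_u,\lambda_1,\lambda_2$, put $g(\mathcal C)=\sum_{u=1}^3\alpha_u\|\mathcal C_u\|_\psi$ for $\mathcal C=(\mathcal C_1,\mathcal C_2,\mathcal C_3)$. The model is

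$$\min_{\mathcal A,\mathcal L,\mathcal S}\ g(D\mathcal A)+\lambda_1\|\mathcal L\|_\psi+\lambda_2\|\mathcal S\|_{\ell^\psi_{F,1}}\quad\text{s.t.}\quad\mathcal X=\mathcal A*\mathcal L+\mathcal S.\tag{3.1}$$

### 3.2. Error bound

**Lemma 3.1.** *If $x_1,\dots,x_m\ge0$ and $0\le z\le\sum_ix_i$, then $\psi(z)\le\sum_i\psi(x_i)$.*

*Proof.* We may assume $x=\sum_ix_i>0$. Concavity and $\psi(0)=0$ give $\psi(x_i)\ge(x_i/x)\psi(x)$. Sum over $i$ and use $\psi(x)\ge\psi(z)$. ∎

**Theorem 3.2.** *Let $(\mathcal A^\star,\mathcal L^\star,\mathcal S^\star)$ solve (3.1). Suppose that $\mathcal X=\mathcal A^\star*\mathcal L^\natural+\mathcal S^\natural$ and $\|\mathcal L^\natural\|_\psi\le\|\mathcal L^\star\|_\psi$. Then*

$$\psi\big(\|\mathcal S^\natural-\mathcal S^\star\|_F\big)\le\|\mathcal S^\natural-\mathcal S^\star\|_{\ell^\psi_{F,1}}\le2\|\mathcal S^\natural\|_{\ell^\psi_{F,1}}.\tag{3.2}$$

*Proof.* The point $(\mathcal A^\star,\mathcal L^\natural,\mathcal S^\natural)$ is feasible, so

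$$\lambda_2\big(\|\mathcal S^\star\|_{\ell^\psi_{F,1}}-\|\mathcal S^\natural\|_{\ell^\psi_{F,1}}\big)\le\lambda_1\big(\|\mathcal L^\natural\|_\psi-\|\mathcal L^\star\|_\psi\big)\le0.$$

The triangle inequality and Lemma 3.1, applied to each tube $(i,j,:)$, now give

$$\|\mathcal S^\natural-\mathcal S^\star\|_{\ell^\psi_{F,1}}\le\|\mathcal S^\natural\|_{\ell^\psi_{F,1}}+\|\mathcal S^\star\|_{\ell^\psi_{F,1}}\le2\|\mathcal S^\natural\|_{\ell^\psi_{F,1}}.$$

The first inequality of (3.2) is Lemma 3.1 again, since the Frobenius norm of a tensor is at most the sum of the norms of its tubes. ∎

*Remark 3.3.* Theorem 3.10 of [10] makes all the assumptions above, including $\|\mathcal L^\natural\|_\psi\le\|\mathcal L^\star\|_\psi$. It also assumes a restricted eigenvalue condition and $\lambda_2>\lambda_1r\vartheta$, where $r=\min\{n_1,n_2\}$ and $\vartheta$ is a positive constant. Its conclusion is (3.2) with $2$ replaced by the larger number $2\lambda_2/(\lambda_2-\lambda_1r\vartheta)$, so it follows from Theorem 3.2. The proof in [10] starts from the same comparison and then estimates $\|\mathcal L^\natural\|_\psi-\|\mathcal L^\star\|_\psi$ through $\|\mathcal L^\natural-\mathcal L^\star\|_\psi$. The saving comes from observing that this difference is already nonpositive.

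## 4. The ELADMM algorithm and its convergence

We first recall the algorithm and prove the corrected theorem. The counterexample and the modified algorithm follow.

### 4.1. The algorithm

For $\beta>0$, put

$$h(\mathcal A,\mathcal L,\mathcal S)=\frac\beta2\|\mathcal A*\mathcal L+\mathcal S-\mathcal X\|_F^2,\qquad F=h+\lambda_1\|\mathcal L\|_\psi+\lambda_2\|\mathcal S\|_{\ell^\psi_{F,1}}.$$

The algorithm addresses the problem

$$\min\ g(\mathcal C)+F(\mathcal A,\mathcal L,\mathcal S)\quad\text{s.t.}\quad\mathcal C=D\mathcal A.\tag{4.1}$$

With a multiplier $\mathcal T=(\mathcal T_1,\mathcal T_2,\mathcal T_3)$, the KKT conditions are

$$D\mathcal A=\mathcal C,\quad\mathcal T\in\partial g(\mathcal C),\quad-\nabla_{\mathcal L}h\in\lambda_1\partial\|\mathcal L\|_\psi,\quad-\nabla_{\mathcal S}h\in\lambda_2\partial\|\mathcal S\|_{\ell^\psi_{F,1}},\tag{4.2}$$

$$D^H\mathcal T+\nabla_{\mathcal A}h=0.\tag{4.3}$$

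Let $B_t$ multiply the $u$th component of a triple by the penalty parameter $\beta_u^t>0$, and put

$$P_t(\mathcal A,\mathcal C)=g(\mathcal C)+\tfrac12\|D\mathcal A-\mathcal C+B_t^{-1}\mathcal T^t\|_{B_t}^2.$$

Fix $\rho,\gamma>1$, $\epsilon>0$, and $0\le\delta<1$, and set

$$\theta=1-1/\gamma,\qquad\mu_t=\beta(\|\mathcal L^t\|^2+\epsilon),\qquad\eta_t=\beta(\gamma\|\mathcal A^{t+1}\|^2+\epsilon).$$

Write $\Delta\mathcal A^t=\mathcal A^t-\mathcal A^{t-1}$, with $\Delta\mathcal A^0=0$, and $\hat{\mathcal A}^t=\mathcal A^t+\omega_{\mathcal A}^t\Delta\mathcal A^t$. Use the same notation for $\mathcal L$. We allow any weights in $[0,1]$ such that

$$\omega_{\mathcal A}^t\le\delta\sqrt{\mu_{t-1}/\mu_t},\qquad\omega_{\mathcal L}^t\le\tfrac{\delta\theta}2\sqrt{\eta_{t-1}/\eta_t},\tag{4.4}$$

where $\mu_{-1}=\mu_0$ and $\eta_{-1}=\eta_0$. This includes the weights chosen in [10].

**Algorithm 4.1** (ELADMM [10]). Given $\mathcal S^0,\mathcal A^0,\mathcal C^0,\mathcal L^0,\mathcal T^0,B_0$, compute for $t=0,1,\dots$

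$$\mathcal S^{t+1}\in\arg\min_{\mathcal S}\ F(\mathcal A^t,\mathcal L^t,\mathcal S),\tag{4.5}$$

$$\mathcal A^{t+1}=\arg\min_{\mathcal A}\ P_t(\mathcal A,\mathcal C^t)+\langle\nabla_{\mathcal A}h(\hat{\mathcal A}^t,\mathcal L^t,\mathcal S^{t+1}),\mathcal A\rangle+\tfrac{\mu_t}2\|\mathcal A-\hat{\mathcal A}^t\|_F^2,\tag{4.6}$$

$$\mathcal C^{t+1}\in\arg\min_{\mathcal C}\ P_t(\mathcal A^{t+1},\mathcal C),\tag{4.7}$$

$$\mathcal L^{t+1}\in\arg\min_{\mathcal L}\ \lambda_1\|\mathcal L\|_\psi+\langle\nabla_{\mathcal L}h(\mathcal A^{t+1},\hat{\mathcal L}^t,\mathcal S^{t+1}),\mathcal L\rangle+\tfrac{\eta_t}2\|\mathcal L-\hat{\mathcal L}^t\|_F^2,\tag{4.8}$$

$$\mathcal T^{t+1}=\mathcal T^t+B_t(D\mathcal A^{t+1}-\mathcal C^{t+1}),\qquad B_{t+1}=\rho B_t.\tag{4.9}$$

Theorem 4.7 of [10] asserts that if $\{\mathcal A^t,\mathcal L^t\}$ is bounded, then every accumulation point of $\mathcal W^t=(\mathcal S^t,\mathcal A^t,\mathcal C^t,\mathcal L^t,\mathcal T^t)$ satisfies (4.2) and (4.3).

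To state the optimality conditions of the steps, put

$$\mathcal G^t=\nabla_{\mathcal A}h(\hat{\mathcal A}^t,\mathcal L^t,\mathcal S^{t+1})+\mu_t(\mathcal A^{t+1}-\hat{\mathcal A}^t),\qquad\mathcal Y^t=\mathcal T^t+B_t(D\mathcal A^t-\mathcal C^t).\tag{4.10}$$

Then (4.6) is equivalent to

$$\mathcal G^t+D^H\mathcal Y^t+D^HB_tD\,\Delta\mathcal A^{t+1}=0,\tag{4.11}$$

while (4.5) and (4.8) imply

$$\begin{aligned}-\nabla_{\mathcal S}h(\mathcal A^t,\mathcal L^t,\mathcal S^{t+1})&\in\lambda_2\partial\|\mathcal S^{t+1}\|_{\ell^\psi_{F,1}},\\-\nabla_{\mathcal L}h(\mathcal A^{t+1},\hat{\mathcal L}^t,\mathcal S^{t+1})-\eta_t(\mathcal L^{t+1}-\hat{\mathcal L}^t)&\in\lambda_1\partial\|\mathcal L^{t+1}\|_\psi.\end{aligned}\tag{4.12}$$

### 4.2. Convergence analysis

We track $F$ instead of the augmented Lagrangian. The first lemma shows that $\mathcal C$ and $\mathcal T$ affect the descent of $F$ through a single term, and the second shows that this term is summable.

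**Lemma 4.1.** *Let the iterates satisfy (4.4), (4.5), and (4.8). If the partial sums of $\sum_t\langle\mathcal G^t,\Delta\mathcal A^{t+1}\rangle$ are bounded above, then $\Delta\mathcal A^t\to0$ and $\Delta\mathcal L^t\to0$.*

*Proof.* The $\mathcal S$-step does not increase $F$.

For the $\mathcal A$-step, let $q=h(\cdot,\mathcal L^t,\mathcal S^{t+1})$. By (2.1), this is a convex quadratic with Hessian at most $\mu_tI$. It is therefore majorized by

$$\tilde q(\mathcal A)=q(\hat{\mathcal A}^t)+\langle\nabla q(\hat{\mathcal A}^t),\mathcal A-\hat{\mathcal A}^t\rangle+\tfrac{\mu_t}2\|\mathcal A-\hat{\mathcal A}^t\|_F^2.$$

Since $\nabla\tilde q(\mathcal A^{t+1})=\mathcal G^t$,

$$q(\mathcal A^{t+1})\le\tilde q(\mathcal A^{t+1})=\tilde q(\mathcal A^t)+\langle\mathcal G^t,\Delta\mathcal A^{t+1}\rangle-\tfrac{\mu_t}2\|\Delta\mathcal A^{t+1}\|_F^2.$$

Moreover, $\tilde q(\mathcal A^t)\le q(\mathcal A^t)+\frac{\delta^2\mu_{t-1}}2\|\Delta\mathcal A^t\|_F^2$ by convexity and (4.4).

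For the $\mathcal L$-step, let $H$ be the Hessian of the quadratic $h(\mathcal A^{t+1},\cdot,\mathcal S^{t+1})$, and put $M=\eta_tI-H$. By (2.1), $\theta\eta_tI\preceq M\preceq\eta_tI$. Up to a constant, the objective of (4.8) equals $F(\mathcal A^{t+1},\mathcal L,\mathcal S^{t+1})+\frac12\|\mathcal L-\hat{\mathcal L}^t\|_M^2$. Put $\mathcal Z=\omega_{\mathcal L}^t\Delta\mathcal L^t$. Comparing $\mathcal L^{t+1}$ with $\mathcal L^t$ shows that this step increases $F$ by at most

$$\begin{aligned}\langle\Delta\mathcal L^{t+1},M\mathcal Z\rangle-\tfrac12\|\Delta\mathcal L^{t+1}\|_M^2&\le\|\mathcal Z\|_M^2-\tfrac14\|\Delta\mathcal L^{t+1}\|_M^2\\&\le\tfrac{\delta^2\theta\eta_{t-1}}4\|\Delta\mathcal L^t\|_F^2-\tfrac{\theta\eta_t}4\|\Delta\mathcal L^{t+1}\|_F^2,\end{aligned}$$

where we used Young's inequality, (4.4), and $\theta^2\le\theta$.

Let $F_t=F(\mathcal A^t,\mathcal L^t,\mathcal S^t)$ and $E_t=\frac{\mu_{t-1}}2\|\Delta\mathcal A^t\|_F^2+\frac{\theta\eta_{t-1}}4\|\Delta\mathcal L^t\|_F^2$. The three steps together give

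$$F_{t+1}+E_{t+1}\le F_t+\delta^2E_t+\langle\mathcal G^t,\Delta\mathcal A^{t+1}\rangle.$$

Since $F_t\ge0$, summation yields $(1-\delta^2)\sum_tE_t<\infty$. The claim follows because $\mu_t,\eta_t\ge\beta\epsilon$. ∎

**Lemma 4.2.** *If $\{\mathcal A^t,\mathcal L^t\}$ is bounded in Algorithm 4.1, then $D\mathcal A^t-\mathcal C^t$ and $\langle\mathcal G^t,\Delta\mathcal A^{t+1}\rangle$ are both $O(\rho^{-t/2})$.*

*Proof.* Comparison with $\mathcal S=0$ in (4.5) gives $h(\mathcal A^t,\mathcal L^t,\mathcal S^{t+1})\le h(\mathcal A^t,\mathcal L^t,0)$. Hence $\{\mathcal S^t\}$ is bounded, and so is $\{\mathcal G^t\}$.

Put $w_t=\langle\mathcal T^t,B_t^{-1}\mathcal T^t\rangle$. By (4.9), $P_t(\mathcal A^{t+1},\mathcal C^{t+1})=g(\mathcal C^{t+1})+\rho w_{t+1}/2$. Comparison with $\mathcal C=D\mathcal A^{t+1}$ in (4.7) therefore gives

$$\rho w_{t+1}\le w_t+K,\qquad K=2\sup_tg(D\mathcal A^t)<\infty.\tag{4.13}$$

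By induction, $w_t\le\max\{w_0,K/(\rho-1)\}$, so $\mathcal T^t=O(\rho^{t/2})$. Now (4.9) gives $D\mathcal A^t-\mathcal C^t=O(\rho^{-t/2})$, and (4.10) gives $\mathcal Y^t=O(\rho^{t/2})$. Dividing (4.11) by $\rho^t$, we obtain

$$D^HB_0D\,\Delta\mathcal A^{t+1}=O(\rho^{-t/2}).$$

Let $\Pi$ be the orthogonal projection onto $(\ker D)^\perp$. The fixed operator $D^HB_0D$ has kernel $\ker D$, so $\Pi\Delta\mathcal A^{t+1}=O(\rho^{-t/2})$. By (4.11), $\mathcal G^t$ lies in the range of $D^H$, which is $(\ker D)^\perp$. Thus $\langle\mathcal G^t,\Delta\mathcal A^{t+1}\rangle=\langle\mathcal G^t,\Pi\Delta\mathcal A^{t+1}\rangle=O(\rho^{-t/2})$. ∎

**Theorem 4.3.** *Suppose that $\{\mathcal A^t,\mathcal L^t\}$ is bounded in Algorithm 4.1, and let $\mathcal W^{t+1}\to\mathcal W^\star$ along an infinite set $J$ of indices $t$. Then $\mathcal W^\star$ satisfies (4.2), and*

$$D^H\mathcal T^\star+\nabla_{\mathcal A}h(\mathcal A^\star,\mathcal L^\star,\mathcal S^\star)=\lim_{t\in J}D^HB_t(\mathcal C^t-\mathcal C^{t+1}).\tag{4.14}$$

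*In particular, $\mathcal W^\star$ is a KKT point of (4.1) if and only if this limit is zero.*

*Proof.* Lemma 4.2 gives $D\mathcal A^\star=\mathcal C^\star$ and verifies the hypothesis of Lemma 4.1. Hence $\mathcal A^t,\hat{\mathcal A}^t\to\mathcal A^\star$ and $\mathcal L^t,\hat{\mathcal L}^t\to\mathcal L^\star$ along $J$. By (4.7) and (4.9), $\mathcal T^{t+1}\in\partial g(\mathcal C^{t+1})$. Since $\eta_t$ is bounded, passing to the limit in this inclusion and in (4.12) proves (4.2). Finally, (4.11) can be written as

$$D^H\mathcal T^{t+1}+\mathcal G^t=D^HB_t(\mathcal C^t-\mathcal C^{t+1}).$$

Since $\mu_t$ is bounded, $\mathcal G^t\to\nabla_{\mathcal A}h(\mathcal A^\star,\mathcal L^\star,\mathcal S^\star)$ along $J$, which proves (4.14). ∎

*Remark 4.4.* The proof covers every admissible $\psi$. By contrast, [10, Lemma 4.3] checks a list of penalties and truncates the derivative of $x^p$. If $\psi$ is Lipschitz, then so is $g$. In that case the subgradients $\mathcal T^{t+1}$ are bounded, and accumulation points exist.

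### 4.3. A counterexample

The limit in (4.14) need not vanish. Take $n_1=2$, $n_2=n_3=1$, $\mathcal X=0$, and $\psi(x)=x$. Then $\mathcal A\in\mathbb R^2$, $\mathcal L\in\mathbb R$, and $\|\cdot\|_\psi$ is the Euclidean norm. Moreover,

$$\nabla_2=\nabla_3=0,\qquad\nabla_1=\kappa\boldsymbol v\boldsymbol e^T,\qquad\boldsymbol e=(-1,1)^T/\sqrt2.$$

Here $\kappa=\sqrt2$ and $\boldsymbol v=(1,0)^T$ if the last difference is zero. For periodic differences, $\kappa=2$ and $\boldsymbol v=-\boldsymbol e$.

**Theorem 4.5.** *For this instance and any admissible parameters, start Algorithm 4.1 from $\mathcal S^0=0$, $\mathcal L^0=0$, $\mathcal T^0=0$, $\mathcal A^0=a_0\boldsymbol e$, and $\mathcal C^0=D\mathcal A^0$, where*

$$a_0>\Lambda:=\frac{\alpha_1\rho}{\kappa\beta_1^0(1-\delta)(\rho-1)}.$$

*Then $\mathcal W^t$ converges, and its limit is not a KKT point. No other choice of multiplier makes it one.*

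*Proof.* Put $m_0=0$, $m_1=1+\rho$, and $m_t=1$ for $t\ge2$. Starting from $b_0=0$, define

$$(\kappa^2\beta_1^t+\beta\epsilon)\,b_{t+1}=\kappa\alpha_1m_t+\beta\epsilon\,\omega_{\mathcal A}^tb_t,\qquad a_{t+1}=a_t-b_{t+1}.\tag{4.15}$$

Since $\mathcal X=0$, induction in (4.5) and (4.8) gives $\mathcal S^t=0$ and $\mathcal L^t=0$ for all $t$. Hence $\mu_t=\beta\epsilon$, $\omega_{\mathcal A}^t\le\delta$, and $\mathcal G^t=\beta\epsilon(\mathcal A^{t+1}-\hat{\mathcal A}^t)$. It follows that

$$0\le b_{t+1}\le\frac{\alpha_1m_t}{\kappa\beta_1^0\rho^t}+\delta b_t.$$

As $\sum_tm_t\rho^{-t}=\rho/(\rho-1)$, we get $\sum_tb_t\le\Lambda$. Thus $a_t$ decreases to some $a_\star>0$.

We claim that

$$\mathcal A^t=a_t\boldsymbol e,\qquad\mathcal Y^t=(\alpha_1m_t\boldsymbol v,0,0),\qquad\text{and, for }t\ge1,\quad\mathcal T^t=(\alpha_1\boldsymbol v,0,0).$$

This holds for $t=0$. Assume it up to index $t$. Substituting $\Delta\mathcal A^{t+1}=-b_{t+1}\boldsymbol e$ turns (4.11) into (4.15), so the unique solution of (4.6) is $a_{t+1}\boldsymbol e$. The second and third components of $\mathcal C$ and $\mathcal T$ remain zero. Step (4.7) produces $\mathcal C_1^{t+1}$ by soft thresholding the vector

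$$\boldsymbol z=\kappa a_{t+1}\boldsymbol v+\mathcal T_1^t/\beta_1^t$$

at level $\alpha_1/\beta_1^t$. This vector is a positive multiple of $\boldsymbol v$ whose length exceeds the threshold. For $t=0$ the reason is $\kappa a_1=\kappa a_0>\alpha_1/\beta_1^0$, and for $t\ge1$ it is $a_{t+1}>0$. Therefore $\mathcal C_1^{t+1}=\boldsymbol z-\alpha_1\boldsymbol v/\beta_1^t$ and $\mathcal T_1^{t+1}=\alpha_1\boldsymbol v$. The identity $\mathcal Y^{t+1}=\mathcal T^{t+1}+\rho(\mathcal T^{t+1}-\mathcal T^t)$ completes the induction.

The whole sequence thus converges, with $\mathcal L^\star=0$ and $\mathcal C_1^\star=\kappa a_\star\boldsymbol v\ne0$. At this point $\nabla_{\mathcal A}h=0$, and (4.2) forces $\mathcal T_1=\alpha_1\boldsymbol v$. The left side of (4.3) is then $\kappa\alpha_1\boldsymbol e\ne0$. ∎

For example, one may take $\alpha_1=1/3$, $\beta_1^0=1$, $\rho=2$, $\delta=1/2$, and $a_0=1$.

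*Remark 4.6.* The proof in [10] fails at its equation (4.31). There $\mathcal C_u^t$ is replaced by $\mathcal C_u^{t+1}$ because their difference tends to zero, but the difference is multiplied by $\beta_u^t\to\infty$. In the example, $\beta_1^t(\mathcal C_1^t-\mathcal C_1^{t+1})\to\alpha_1\boldsymbol v$.

*Remark 4.7.* Neither zero data nor convexity of $\psi$ is essential.

(i) Let $\mathcal X\in\mathbb R^2$ be arbitrary, and assume $\sqrt2\lambda_2a_0\le\lambda_1$. When $\mathcal L^t=0$, each entry of $\beta(\mathcal S^{t+1}-\mathcal X)$ has modulus at most $\lambda_2$. Hence $|\nabla_{\mathcal L}h(a_{t+1}\boldsymbol e,0,\mathcal S^{t+1})|\le\lambda_1$, and $\mathcal L$ stays zero. The sequences $\mathcal A^t,\mathcal C^t,\mathcal T^t$ are unchanged.

(ii) Let $\mathcal X=0$ and $\psi(x)=\min\{1,x\}$, a capped penalty of the type used in the experiments of [10]. Assume $\kappa a_0\le1/2$ and $\beta_1^0>\alpha_1$. In (4.7), the soft thresholded point has value at most $\alpha_1/2+\alpha_1^2/(2\beta_1^t)<\alpha_1$, so it beats every point where the cap is active. The iterates are again unchanged.

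In both cases (4.3) fails at the limit, and the conditions are compatible with $a_0>\Lambda$ when $\beta_1^0$ is large.

### 4.4. An update criterion for the multipliers

The full conclusion can be restored with the same four subproblems. Put $d_t=\|\Delta\mathcal A^t\|_F+\|\Delta\mathcal L^t\|_F$.

**Algorithm 4.2.** For $t=0,1,\dots$, perform the following steps.

- **Step 1.** Choose $\mathcal C^t\in\arg\min_{\mathcal C}P_t(\mathcal A^t,\mathcal C)$, and define $\mathcal Y^t$ by (4.10).
- **Step 2.** Compute $\mathcal S^{t+1},\mathcal A^{t+1},\mathcal L^{t+1}$ by (4.5), (4.6), and (4.8).
- **Step 3.** If $d_t+d_{t+1}\le(\beta_1^t)^{-2}$, output $(\mathcal S^{t+1},\mathcal A^t,\mathcal C^t,\mathcal L^t,\mathcal Y^t)$ and set $\mathcal T^{t+1}=\mathcal Y^t$, $B_{t+1}=\rho B_t$. Otherwise set $\mathcal T^{t+1}=\mathcal T^t$, $B_{t+1}=B_t$.

**Theorem 4.8.** *If $\{\mathcal A^t,\mathcal L^t\}$ is bounded in Algorithm 4.2, then there are infinitely many outputs, and every accumulation point of the outputs is a KKT point of (4.1).*

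*Proof.* Suppose that the test fails for all large $t$. Then $P_t$ is eventually a fixed function $P\ge0$, convex in $\mathcal A$, and (4.11) says that $\mathcal G^t=-\nabla_{\mathcal A}P(\mathcal A^{t+1},\mathcal C^t)$. By convexity and Step 1,

$$\langle\mathcal G^t,\Delta\mathcal A^{t+1}\rangle\le P(\mathcal A^t,\mathcal C^t)-P(\mathcal A^{t+1},\mathcal C^t)\le P(\mathcal A^t,\mathcal C^t)-P(\mathcal A^{t+1},\mathcal C^{t+1}).$$

The right side telescopes, so $d_t\to0$ by Lemma 4.1. The threshold is eventually constant, so the test is passed again, a contradiction. Hence the set $J$ of successful indices is infinite, and $B_t^{-1}\to0$.

Define $w_t$ as in Lemma 4.2. For $t\in J$, comparison with $\mathcal C=D\mathcal A^t$ in Step 1 gives (4.13). For $t\notin J$, we have $w_{t+1}=w_t$. Thus $w_t$ is bounded, and along $J$

$$D\mathcal A^t-\mathcal C^t=B_t^{-1}(\mathcal T^{t+1}-\mathcal T^t)\to0.$$

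Since $B_t=(\beta_1^t/\beta_1^0)B_0$, the test also gives $d_t+d_{t+1}\to0$ and $B_tD\Delta\mathcal A^{t+1}\to0$ along $J$.

Along any convergent subsequence of outputs, $\mathcal A^{t+1}$ and $\hat{\mathcal A}^t$ therefore have the same limit as $\mathcal A^t$, and likewise for $\mathcal L$. Step 1 gives $\mathcal Y^t\in\partial g(\mathcal C^t)$. Passing to the limit in this inclusion, in (4.12), and in (4.11) yields (4.2) and (4.3). ∎

## 5. Conclusions and future work

The GNBRL error bound follows from optimality and subadditivity alone. For ELADMM, geometric growth of the penalties makes the motion of $D\mathcal A^t$ summable. This gives a short proof of all KKT conditions except the dictionary equation, which can fail. Updating the multipliers and penalties only after a test restores that equation. We have not studied how this change affects running time or detection accuracy, and our results do not bear on the accuracy reported in [10].

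## References

[1] S. H. Chan, X. Wang, and O. A. Elgendy, *Plug-and-play ADMM for image restoration: Fixed-point convergence and applications*, IEEE Trans. Comput. Imaging, 3 (2017), pp. 84–98.

[2] G. N. Grapiglia and Y. Yuan, *On the complexity of an augmented Lagrangian method for nonconvex optimization*, arXiv:1906.05622, 2019.

[3] M. E. Kilmer and C. D. Martin, *Factorization strategies for third-order tensors*, Linear Algebra Appl., 435 (2011), pp. 641–658.

[4] Z. Lin, M. Chen, and Y. Ma, *The augmented Lagrange multiplier method for exact recovery of corrupted low-rank matrices*, arXiv:1009.5055, 2010.

[5] W. Qin, H. Wang, H. Shu, F. Zhang, J. Wang, X. Cao, X.-L. Zhao, and G. Vivone, *Hyperspectral anomaly detection fused unified nonconvex tensor ring factors regularization*, arXiv:2505.17881, 2025.

[6] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

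[7] Q. Shi and M. Hong, *Penalty dual decomposition method for nonsmooth nonconvex optimization—Part I: Algorithms and convergence analysis*, IEEE Trans. Signal Process., 68 (2020), pp. 4108–4122.

[8] Y. Xu and W. Yin, *A block coordinate descent method for regularized multiconvex optimization with applications to nonnegative tensor factorization and completion*, SIAM J. Imaging Sci., 6 (2013), pp. 1758–1789.

[9] Y. Xu and W. Yin, *A globally convergent algorithm for nonconvex optimization based on block coordinate update*, J. Sci. Comput., 72 (2017), pp. 700–734.

[10] Q. Yu and M. Bai, *Generalized nonconvex hyperspectral anomaly detection via background representation learning with dictionary constraint*, SIAM J. Imaging Sci., 17 (2024), pp. 917–950.

[11] Q. Yu, Y.-H. Dai, and M. Bai, *Spectral-spatial extraction through layered tensor decomposition for hyperspectral anomaly detection*, arXiv:2503.05183, 2025.

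[12] Q. Yu, Y.-H. Dai, and X. Zhang, *Hyperspectral anomaly detection via group sparse low-rank tensor factorization with automatic anomaly grouping*, arXiv:2609.08121, 2026.

[13] X. Zhang, D. Wang, Z. Zhou, and Y. Ma, *Robust low-rank tensor recovery with rectification and alignment*, IEEE Trans. Pattern Anal. Mach. Intell., 43 (2021), pp. 238–255.
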